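# COMPILING BOUND PROPAGATION INTO 1-LIPSCHITZ TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

There are two main kinds of deterministic $\ell_2$ robustness certificate. Bound propagation builds a new convex relaxation around each input, whereas a 1-Lipschitz model reads its certificate off the logits. We prove that the second kind can simulate the first. For every standard Transformer of fixed depth with polynomially bounded weights and slopes, there is a single polynomial-size Transformer, with every layer 1-Lipschitz, that certifies almost half the bound-propagation radius at every input. This holds at every radius and against the optimal single-gate convex relaxation. The construction uses an attention layer that is 1-Lipschitz for all sequence lengths and input norms. We also prove that the converse fails. On an explicit task with $N$ tokens, a constant-width 1-Lipschitz model certifies radius $\sqrt{N/2}$. Bound propagation on any network with $W$ gates, of any depth, is close to chance beyond radius $O(\sqrt{\log W})$.

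## 1 INTRODUCTION

Transformer classifiers can be fooled by small perturbations of their word embeddings, and two approaches rule this out deterministically. Bound propagation (Zhang et al., 2018; Shi et al., 2020) leaves the model unconstrained and analyzes it separately at each input. Lipschitz certification (Tsuzuku et al., 2018; Anil et al., 2019) constrains every layer and then needs only one forward pass. The One-Lipschitz Self-Attention (OLSA) paper (Anonymous) brought the second approach to Transformers. It reported larger radii than bound propagation and much faster certification, with a small loss of accuracy.

Those experiments leave open whether either approach is inherently stronger. A local verifier can exploit saturated units and attention patterns that are specific to one sentence. A Lipschitz model must serve exponentially many sentences with one global bound. Universal approximation theorems show that a suitable Lipschitz model exists, but their size bounds are exponential in the input dimension.

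In this work, we show that polynomial size suffices at any fixed depth. Consider a network with $W$ gates and $L$ layers, whose inputs, weights and slopes are bounded by $\Lambda$. Let $r_{\rm BP}(x)$ be its bound-propagation radius. For every fixed $\gamma>0$, we obtain a layerwise 1-Lipschitz Transformer with

$$\text{certified radius}\ \ge\ \frac{1-\gamma}{2}\,r_{\rm BP}(x)-\varepsilon\quad\text{at every input }x,\qquad \text{size}\ \le\ (W\Lambda^L/\varepsilon)^{O_\gamma(1)}.$$

The main obstacle is that the inequalities used by bound propagation are false outside the ball being verified. We first show that one Lipschitz Transformer can absorb any family of sum-of-squares proofs that share a small feature space. We then construct a polynomial-dimensional feature space in which such proofs can condition on any Euclidean ball, with inverse-polynomial error. After this conditioning, the verifier's argument can be replayed layer by layer.

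**Technical contributions.**

- We prove that 1-Lipschitz Transformers match bound propagation up to a constant factor in radius, with polynomial overhead at fixed depth (Theorem 4.4).
- We prove a localization theorem for sum-of-squares relaxations, with features that do not depend on the center of the ball (Theorem 4.3).
- We prove that bound propagation can need exponential size to match a very small Lipschitz model, however the network is designed or trained (Theorem 5.1).

## 2 RELATED WORK

**Bound Propagation.** CROWN (Zhang et al., 2018) encloses each nonlinearity between linear functions on an interval. Shi et al. (2020) extended it to self-attention. Salman et al. (2019) identified the optimal relaxation behind this family of methods, and we use that relaxation as our benchmark. Chiu et al. (2025) showed that linear bounds can be loose by the square root of the width under $\ell_2$ perturbations. Our lower bound concerns all networks for a given task.

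**Lipschitz-constrained Models and Their Expressiveness.** Leino et al. (2021) and Béthune et al. (2022) observed that distance functions give tight global certificates in principle. Goujon (2026) and Murari et al. (2026) proved universality of layerwise 1-Lipschitz networks in the Euclidean norm. The latter bound width and depth by $O(\varepsilon^{-(n+2)})$ in dimension $n$. Dot-product attention is not globally Lipschitz (Kim et al., 2021), and Furuya et al. (2026) proved a universality theorem for a Lipschitz variant. Brau et al. (2026) survey the area. We know of no earlier polynomial-size simulation of bound propagation by Lipschitz layers.

**Techniques.** Our use of an auxiliary state that never has to be prepared follows Belovs and Yolcu (2023). Murari et al. (2026, Propositions 3.1–3.3) use such a state with complementary slackness and entrywise absolute values. Lemma B.1 is a semidefinite, approximate version of this idea. We also use sums of squares over arbitrary function spaces (Lee et al., 2015), reweighting of pseudo-expectations (Barak et al., 2017), norm sketches (Alon et al., 1999), and error reduction by expander walks (Ajtai et al., 1987). Hrubeš (2020) related factorizations of shifted distance matrices to separation by linear programs.

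## 3 BACKGROUND

### 3.1 Lipschitz Certificates

We identify a sequence of $N$ embeddings in $\mathbb R^d$ with a point of $\mathbb R^n$, where $n=Nd\ge2$. Unmarked norms are Euclidean or Frobenius. For a 1-Lipschitz map $T:\mathbb R^n\to\mathbb R^C$, put

$$\operatorname{rad}_T(x,c)=\frac{T_c(x)-\max_{c'\ne c}T_{c'}(x)}{\sqrt2}.$$

This function is 1-Lipschitz in $x$. When it is positive, $T$ predicts $c$ throughout the open ball of that radius.

### 3.2 Bound Propagation

A *gate network* has the input as layer $0$, followed by $L\ge1$ layers of gates. Gate $j$ outputs $h_j=\sigma_j(a_j)$. Here $\sigma_j:\mathbb R^2\to\mathbb R$ is continuous, and $a_j\in\mathbb R^2$ is an affine function of all values in earlier layers. The logits $F_1,\dots,F_C$ are affine functions of all values. The prediction is $f=\arg\max_cF_c$, with ties broken by a fixed rule.

**Definition 3.1 (Optimal bound propagation).** Given $(x,r)$, let $\mathcal R_0$ be the closed ball $B(x,r)$. For each gate $j$ of layer $\ell$, let $I_j$ be the smallest axis-parallel box containing $a_j(\mathcal R_{\ell-1})$. Define

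$$H_j=\operatorname{conv}\{(a,\sigma_j(a)):a\in I_j\},\qquad 
\mathcal R_\ell=\{(h,(h_j)_j):h\in\mathcal R_{\ell-1},\ (a_j(h),h_j)\in H_j\ \text{for all such }j\}.$$

Bound propagation *certifies* $(x,r)$ with tolerance $\varepsilon>0$ if $F_{f(x)}-F_{c'}\ge\varepsilon$ on $\mathcal R_L$ for every $c'\ne f(x)$.

The sets $\mathcal R_\ell$ shrink as $r$ decreases. By induction over layers, they satisfy every inequality derived from the input ball and from linear bounds on single gates over boxes. Thus Definition 3.1 is at least as strong as interval propagation, CROWN and the method of Shi et al. (2020), run on the same ball.

We call the network *$(W,\Lambda)$-bounded on* $\mathcal X\subset\mathbb R^n$, where $\Lambda\ge2$, if:

1. $n$, $C$ and the number of gates are at most $W$;
2. $\|x\|\le\Lambda$ on $\mathcal X$;
3. every scalar affine function in the network has a coefficient vector of $\ell_1$ norm at most $\Lambda$;
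4. every $\sigma_j$ is $\Lambda$-Lipschitz for the $\ell_1$ norm.

We write $r_{\rm BP}(x)$ for the supremum of the certified radii $r\le2\Lambda$, and set it to $0$ if there are none.

A standard Transformer block takes a constant number of gate layers, using products, exponentials, reciprocals, square roots and activations. To meet condition 4, clip each gate outside a box that contains both its arguments on $\mathcal X$ and the boxes of the certificates of interest. This changes neither the predictions nor those certificates. Then $\Lambda$ is polynomial in $W$ provided that, on these boxes, attention scores are $O(\log W)$, denominators are at least inverse-polynomial, and all other values and weights are polynomially bounded.

## 4 REFLECTION SELF-ATTENTION TRANSFORMER

We first define the architecture. We then show how it absorbs sum-of-squares proofs and how to localize such proofs. Finally, we combine these parts.

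### 4.1 Reflection Self-Attention Layer

**Definition 4.1 (Reflection Transformer).** The input is padded with zero tokens and zero channels to an array $X\in\mathbb R^{p\times w}$, with $w$ even. Each layer is one of the following.

- *Affine:* $X\mapsto XO+B$, with $O$ orthogonal and $B\in\mathbb R^{p\times w}$ a position-dependent bias.
- *GroupSort:* consecutive pairs of channels are sorted within each token.
- *Attention:* a block $Z$ of columns is replaced by $Z-2PZ$. A *uniform head* has $P=\mathbf 1\mathbf 1^\top/p$. A *spectral head* has
$$P=\varphi_\alpha(ZZ^\top),\qquad \varphi_\alpha(t)=(1-\alpha/\sqrt t)_+,\quad\varphi_\alpha(0)=0,$$
where $\alpha>0$ and $\varphi_\alpha$ acts on eigenvalues.

The output consists of the first $C$ channels of $p^{-1/2}\sum_iX_i$. The *size* is $p+w$ plus the number of layers.

**Theorem 4.1 (Properties of the layers).**

*(i) Every layer, and the output map, is globally 1-Lipschitz.*

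*(ii) If $p\ge8$, every rigid motion of $\mathbb R^{p\times w}$ agrees on any given bounded set with a composition of $\operatorname{poly}(p,w)$ layers.*

*(iii) Suppose a block of columns holds a symmetric matrix $Z$ above zero rows. On any given bounded set, three layers replace $Z$ by $|Z|=(Z^2)^{1/2}$.*

See Appendix A for the proof.

**Comparison with OLSA.** The orthogonal weights, GroupSort and pooling are those of OLSA, and the uniform head is the high-temperature limit of its softmax. The differences are the residual rule, the spectral head, the position-dependent biases and the padding. Our attention needs no input norm bound and no length-dependent rescaling. We do not use the Lipschitz bound claimed for OLSA.

### 4.2 From Separate Proofs to One Network

**Definition 4.2 (Pseudo-expectation).** Let $\mathcal F$ be a linear space of functions on a finite set $\mathcal X$, and let $\mathcal Y\subseteq\mathcal X$. An *$\mathcal F$-pseudo-expectation on $\mathcal Y$* is a linear functional $\tilde{\mathbb E}$ on $\mathbb R^{\mathcal Y}$ with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}\phi^2\ge0$ for all $\phi\in\mathcal F$.

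For a classifier $f$, we relax the distance to the other classes as follows:

$$g(x)^2=\inf\big\{\tilde{\mathbb E}_y\|x-y\|^2:\ \tilde{\mathbb E}\text{ is an }\mathcal F\text{-pseudo-expectation on }\{y:f(y)\ne f(x)\}\big\}.\tag{1}$$

**Theorem 4.2.** *Let $\mathcal X\subset B(0,\Lambda)$ be finite, and let $f:\mathcal X\to[C]$ be nonconstant. Let $\mathcal F$ have dimension $m$ and contain the affine functions. For every $\varepsilon\in(0,1)$, there is a reflection Transformer $T$ of size $\operatorname{poly}(n,C,m,\Lambda/\varepsilon)$ with*

$$\operatorname{rad}_T(x,f(x))\ge g(x)/2-\varepsilon\qquad(x\in\mathcal X).$$

The size does not depend on $|\mathcal X|$. The main idea is to pair a near-optimal pseudo-expectation at one input with the dual certificate at another. This gives a small semidefinite factorization of the slack in the Lipschitz inequality. Repeated matrix absolute values turn that factorization into a network. The full proof is in Appendix B.

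### 4.3 Localization to a Ball

Equation (1) controls only an average squared distance. Bound propagation needs the distance to stay small even after we condition on a rare event, such as one neuron leaving its interval. The next theorem supplies this. For a function space $\mathcal B$ containing the constants, let $\mathcal B^k$ be the span of all products of $k$ of its elements.

**Theorem 4.3 (Localization).** *Fix $\gamma\in(0,1)$. Let $\mathcal X\subset B(0,\Lambda)$ be finite, and let $r,\eta>0$. There is a function space $\mathcal B_r$ on $\mathcal X$, containing the affine functions and of dimension $(n+\Lambda/r+1/\eta)^{O_\gamma(1)}$, with the following property.*

*Let $\mathcal B\supseteq\mathcal B_r$ be a function space, let $x\in\mathcal X$, and put $D(y)=\|y-x\|^2$. Suppose a $\mathcal B^8$-pseudo-expectation on $\mathcal Y\subseteq\mathcal X$ satisfies $\tilde{\mathbb E}D\le r^2/(1+\gamma)$. Then there is a $\mathcal B^2$-pseudo-expectation $\tilde{\mathbb E}'$ on $\mathcal Y$ with*

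$$\tilde{\mathbb E}'[\psi D]\le r^2\big(\tilde{\mathbb E}'\psi+\eta\big)\qquad\text{for every }\{0,1\}\text{-valued }\psi\in\mathcal B.$$

We reweight by the probability that logarithmically many sketches all report that $y$ is near $x$. Independent sketches would need quasi-polynomially many features. We therefore hash each sketch to a constant number of bits and choose the sketches along an expander walk. The expander estimate is itself a sum of squares, so it applies to pseudo-expectations. The full proof is in Appendix C.

### 4.4 Overall Construction

**Theorem 4.4 (Main theorem).** *Fix $\gamma\in(0,1)$. Let $f$ be the classifier of an $L$-layer gate network that is $(W,\Lambda)$-bounded on an arbitrary set $\mathcal X$. Let $r_{\rm BP}$ be its radius with tolerance $\varepsilon\in(0,1)$. There is a reflection Transformer $T$ of size $(W\Lambda^L/\varepsilon)^{O_\gamma(1)}$ such that*

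$$\operatorname{rad}_T(x,f(x))\ \ge\ \frac{1-\gamma}{2}\,r_{\rm BP}(x)-\varepsilon\qquad\text{for every }x\in\mathcal X.$$

The proof shows by induction that, after localization, every conditional mean of the activations is nearly feasible for Definition 3.1. It is given in Appendix D.

**Remark.** (1) The set $\mathcal X$ may consist of all sentences of length $N$, or be a whole ball. One model therefore works for every data distribution on it.

(2) Clean predictions can be preserved. The $\ell_\infty$ diameter of $\mathcal R_L$ is at most $2r(2\Lambda^2)^L$. Hence, for $\mu\in(0,1)$, a choice $\varepsilon=\mu\Lambda^{-O(L)}$ makes $T$ agree with $f$ at every point of $\mathcal X$ with logit margin at least $\mu$.

(3) Rescaling the original network by its global Lipschitz bound can cost a factor $\Lambda^{\Theta(L)}$ in radius. Theorem 4.4 pays for this factor in size only.

**Comparison with the setting of (Shi et al., 2020).** Their experiments perturb one or two positions. We follow the OLSA threat model, so both certificates refer to the Frobenius ball over the whole sequence.

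## 5 SEPARATION BETWEEN THE TWO CERTIFICATES

We now show that there is no simulation in the other direction. Take four words with unit embeddings $\pm e_1,\pm e_2\in\mathbb R^2$. The two classes are $\{\pm e_1\}^N$ and $\{\pm e_2\}^N$, and the data are uniform on their union.

**Theorem 5.1.** *A reflection Transformer with four channels and one GroupSort layer has certified radius $\sqrt{N/2}$ on every sentence of this task. In contrast, consider any gate network with $W$ gates, with arbitrary depth, weights and continuous gates. For every $r>0$ and every positive tolerance, the fraction of sentences that it classifies correctly and that bound propagation certifies at radius $r$ is at most*

$$\tfrac12+(4W+1)\,e^{-r^2/2}.$$

Thus $51\%$ certified accuracy at any fixed fraction of the Lipschitz radius requires $2^{\Omega(N)}$ gates. The reason is that a bound-propagation proof uses only $O(W)$ tangent planes of the ball. It therefore certifies a polyhedron, which is much larger than the ball by the classical concentration argument. See Appendix E for the proof.

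## 6 CONCLUSION

At fixed depth, layerwise 1-Lipschitz Transformers simulate $\ell_2$ bound propagation with polynomial overhead and a loss of about two in radius. The reverse simulation needs exponential size. The construction is an existence result with large exponents, and it says nothing about training. It does not cover multi-neuron relaxations or branch and bound. We do not know whether the factor two or the spectral head is necessary, or whether the size can be made polynomial in the depth.

## REFERENCES

M. Ajtai, J. Komlós, and E. Szemerédi. Deterministic simulation in LOGSPACE. *STOC*, 1987.

N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.

C. Anil, J. Lucas, and R. Grosse. Sorting out Lipschitz function approximation. *ICML*, 2019.

Anonymous. Certifiably robust Transformers with 1-Lipschitz self-attention. Manuscript.

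S. Arora and B. Barak. *Computational Complexity: A Modern Approach*. Cambridge University Press, 2009.

B. Barak, P. Kothari, and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. *STOC*, 2017.

A. Belovs and D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv preprint, 2023.

L. Béthune et al. Pay attention to your loss: understanding misconceptions about Lipschitz neural networks. *NeurIPS*, 2022.

F. Brau, G. Piras, M. Pintor, and B. Biggio. Lipschitz thinking: ten years of certifiable-by-design robust neural networks. arXiv:2610.06252, 2026.

J. Briët, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming*, 2015.

J. L. Carter and M. Wegman. Universal classes of hash functions. *JCSS*, 1979.

H.-M. Chiu, H. Chen, H. Zhang, and R. Y. Zhang. SDP-CROWN: efficient bound propagation for neural network verification with tightness of semidefinite programming. *ICML*, 2025.

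T. Furuya, D. Murari, and C.-B. Schönlieb. Approximation theory for Lipschitz continuous Transformers. arXiv:2602.15503, 2026.

A. Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.

L. Grover. A fast quantum mechanical algorithm for database search. *STOC*, 1996.

P. Hrubeš. On ε-sensitive monotone computations. *Computational Complexity*, 2020.

H. Kim, G. Papamakarios, and A. Mnih. The Lipschitz constant of self-attention. *ICML*, 2021.

J. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.

K. Leino, Z. Wang, and M. Fredrikson. Globally-robust neural networks. *ICML*, 2021.

D. Murari, T. Furuya, and C.-B. Schönlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.

H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, and P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. *NeurIPS*, 2019.

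Z. Shi, H. Zhang, K.-W. Chang, M. Huang, and C.-J. Hsieh. Robustness verification for Transformers. *ICLR*, 2020.

Y. Tsuzuku, I. Sato, and M. Sugiyama. Lipschitz-margin training. *NeurIPS*, 2018.

H. Zhang, T.-W. Weng, P.-Y. Chen, C.-J. Hsieh, and L. Daniel. Efficient neural network robustness certification with general activation functions. *NeurIPS*, 2018.

## A PROOF OF THEOREM 4.1

*Proof.* **(i)** Affine layers and uniform heads are isometries. Sorting and the output map are 1-Lipschitz. For a spectral head, write $Z=U\Sigma V^\top$. Then $Z-PZ=U\min(\Sigma,\alpha)V^\top$, which is the nearest point to $Z$ in the convex set of matrices with operator norm at most $\alpha$. The head therefore equals $2\operatorname{Proj}-\operatorname{Id}$. This map is 1-Lipschitz for every closed convex set.

**(ii)** Translations are affine layers, so it suffices to implement orthogonal maps.

On a bounded set, large biases force GroupSort to swap one chosen pair in one chosen token and to leave all other pairs in place. We then subtract the biases. Conjugating by orthogonal affine layers gives any reflection within that token. Hence $O(w)$ layers give any orthogonal map of a single token.

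To connect two tokens $i$ and $j$, we use the iteration of Grover (1996). Let $v$ and $v'$ be the positive unit vectors in channel 1 that are uniform on $\{i,j\}$ and on its complement, respectively. Put $v(\phi)=\sin\phi\,v+\cos\phi\,v'$. The uniform head on channel 1 is the reflection $R_u$ with normal $u=v(\theta)$, where $\sin\theta=\sqrt{2/p}$ and $\theta\le\pi/6$.

Applying $-R_u$ and then negating tokens $i,j$ sends $v(\phi)$ to $v(\phi-2\theta)$. Starting from $v=v(\pi/2)$, we reach some $\phi\in[\theta,3\theta]$ in $O(\sqrt p)$ steps.

Now rotate channels 1 and 2 of tokens $i,j$ by an angle $t$, and apply $R_u$. The norm of the part on $\{i,j\}$ is $|\sin(\phi-2\theta)|\le\sin\theta$ at $t=0$. At $t=\pi$ it is $\sin(\phi+2\theta)\ge\sin\theta$. For some $t$ it thus equals $\sin\theta$. By symmetry, every token then has norm $p^{-1/2}$, so single-token maps take this vector to $u$.

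We have built an orthogonal map $O$ with $Ov=u$, and reversing the steps gives $O^{-1}$. The reflection $O^{-1}R_uO=R_v$ exchanges the entries $(i,1)$ and $(j,1)$, up to sign. Hence any two coordinates can be moved into one token, rotated, and moved back. Every orthogonal map is a product of $O(p^2w^2)$ such rotations and sign changes.

**(iii)** Take $\alpha$ at least the operator norm of every $Z$ that occurs. Add the bias $\alpha I$. The spectral head sends $\alpha I+Z$ to $\alpha I-|Z|$, and an affine layer then gives $|Z|$. □

## B PROOF OF THEOREM 4.2

A kernel $K$ has a *factorization of size $m$* if $K(x,y)=\langle A(x),B(y)\rangle$ for positive semidefinite $m\times m$ matrices $A(x)$ and $B(y)$. Sizes add when kernels are added. A nonnegative function of one argument has size 1, and $(\alpha(x)+\beta(y))^2$ has size 2.

**Lemma B.1.** *Let $\mathcal X\subset\mathbb R^n$ be finite, $\Psi:\mathcal X\to\mathbb R^C$ and $\zeta>0$. Suppose*

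$$K(x,y)=\|x-y\|^2-\|\Psi(x)-\Psi(y)\|^2+\zeta^2$$

*has a factorization of size $m$, and put $\kappa=\max K$. Then a reflection Transformer of size $\operatorname{poly}(n,C,m,\kappa/\zeta^2)$ satisfies $\|T-\Psi\|\le\zeta$ on $\mathcal X$.*

*Proof.* We first rescale the factors, in the spirit of Briët et al. (2015). Restrict to the joint range of the matrices $A(x)$, and let $\bar A$ maximize the determinant over their convex hull. Opposite congruences on $A$ and $B$ make $\bar A=I$. First-order optimality gives $\operatorname{tr}A(x)\le m$. Also $\operatorname{tr}B(y)=\langle\bar A,B(y)\rangle\le\kappa$. After multiplying by scalars, we may assume

$$K=8\langle A,B\rangle,\qquad\|A(x)+B(x)\|^2\le m\kappa/2.$$

Write $\Delta A=A(x)-A(y)$, and similarly for $B$ and $\Psi$. Since $K$ is symmetric and $K(x,x)=\zeta^2$,

$$\|\Delta A-\Delta B\|^2-\|\Delta A+\Delta B\|^2=-4\langle\Delta A,\Delta B\rangle=\|x-y\|^2-\|\Delta\Psi\|^2.\tag{2}$$

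Let $M=\lceil m\kappa/\zeta^2\rceil$. In $\mathbb R^n\oplus\mathbb R^C\oplus\operatorname{Sym}_m$, define

$$s_j^\pm(x)=\Big(\sqrt{1-j/M}\;x,\ \sqrt{j/M}\;\Psi(x),\ \frac{A(x)\pm B(x)}{\sqrt M}\Big).$$

By (2), the configurations $s_{j-1}^+$ and $s_j^-$ have the same pairwise distances. Hence a rigid motion $O_j$ maps the first to the second.

The network starts at $s_0=(x,0,0)$. It obtains $s_j$ from $s_{j-1}$ by applying $O_j$ and then taking the absolute value of the matrix block. For a symmetric matrix $Z=Z_+-Z_-$ and positive semidefinite $A',B'$,

$$\big\||Z|-(A'+B')\big\|^2-\big\|Z-(A'-B')\big\|^2=4\langle Z_+-A',Z_--B'\rangle\le4\langle A',B'\rangle.$$

For $A'=A(x)/\sqrt M$ and $B'=B(x)/\sqrt M$, the right side is $\zeta^2/(2M)$. Summing over the $M$ steps gives

$$\|s_M-s_M^+(x)\|^2\le\|s_0-s_0^+(x)\|^2+\frac{\zeta^2}2\le\frac{m\kappa}{2M}+\frac{\zeta^2}2\le\zeta^2.$$

So the middle block $o$ of $s_M$ is within $\zeta$ of $\Psi(x)$. Theorem 4.1 implements every step exactly on the finitely many states that occur. A last orthogonal map places $o/\sqrt p$ in each token and sends the other blocks into the kernel of the output map. □

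*Proof of Theorem 4.2.* Point masses are pseudo-expectations, so $0\le g\le2\Lambda$.

**Step 1: Dual certificates.** Fix a class $c$, and put $\mathcal Y=\{f\ne c\}$. Let the vector $b(y)$ list a basis of $\mathcal F|_{\mathcal Y}$. The cone of functions $b^\top Qb$, with $Q$ positive semidefinite, is closed because $\sum_yb(y)b(y)^\top$ is positive definite. We claim that, for $f(x)=c$,

$$\|x-y\|^2-g(x)^2=b(y)^\top Q_xb(y)\qquad(y\in\mathcal Y)\tag{3}$$

for some positive semidefinite $Q_x$. Otherwise a functional $\lambda$ is nonnegative on the cone and negative on the left side. The cone contains $1$ and $\|x-y\|^2$, so $\lambda(1)>0$. Then $\lambda/\lambda(1)$ contradicts (1).

**Step 2: The target.** Put $\tau=\varepsilon/3$. Let $\hat g$ be $g$ rounded down to a multiple of $\tau$, and set $\Psi(x)=\hat g(x)e_{f(x)}/\sqrt2$. Partition $\mathcal X$ into $O(C\Lambda/\tau)$ blocks according to $(f,\hat g)$. We factor

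$$K(x,x')=\|x-x'\|^2-\|\Psi(x)-\Psi(x')\|^2+4\tau^2$$

on each pair of blocks, with size $O(m+n)$.

**Step 3: Different labels.** Here $K-4\tau^2$ is the average of $\|x-x'\|^2-\hat g(x)^2$ and $\|x-x'\|^2-\hat g(x')^2$. Both factor by (3), since $\hat g\le g$.

**Step 4: Equal labels.** By symmetry, assume $\hat g(x')\ge\hat g(x)$. The numbers $a=\hat g(x)+2\tau$, $a'=\hat g(x')$ and $\delta=a'-a$ are constant on the pair of blocks. We have

$$\|\Psi(x)-\Psi(x')\|^2=(\delta+2\tau)^2/2\le\delta_+^2+4\tau^2.$$

It therefore suffices to factor $\|z\|^2-\delta_+^2$, where $z=x'-x$. This is immediate if $\delta\le0$.

Suppose $\delta>0$. Choose $\tilde{\mathbb E}_x$ in (1) with $\tilde{\mathbb E}_x\|x-y\|^2\le a^2$, and put $v=x-\tilde{\mathbb E}_xy$. By Cauchy–Schwarz, $\|v\|\le a$. Direct expansion gives

$$\begin{aligned}\frac{a'}\delta\big(\|z\|^2-\delta^2\big)={}&\big[\tilde{\mathbb E}_x\|x'-y\|^2-g(x')^2\big]+\Big\|\sqrt{\delta/a}\,v-\sqrt{a/\delta}\,z\Big\|^2\\&+\big[a^2-\tilde{\mathbb E}_x\|x-y\|^2\big]+\frac\delta a\big[a^2-\|v\|^2\big]+\big[g(x')^2-a'^2\big].\end{aligned}$$

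By (3), the first term equals $\langle\tilde{\mathbb E}_x[bb^\top],Q_{x'}\rangle$, which has size at most $m$. The second has size at most $2n$. The others are nonnegative functions of one argument.

**Step 5: The network.** Extend these factorizations by zero and add them. Lemma B.1 with $\zeta=2\tau$ gives $\|T(x)-g(x)e_{f(x)}/\sqrt2\|\le3\tau=\varepsilon$. The bound on $\operatorname{rad}_T$ follows. □

## C PROOF OF THEOREM 4.3

We use three standard facts.

- There is a family of $q^{O(1)}$ vectors in $\{\pm1\}^q$ whose coordinates are uniform and 4-wise independent (Alon et al., 1999).
- There is a family of $\operatorname{poly}(|\Gamma|,Q)$ maps $\Gamma\to[Q]$ under which distinct points collide with probability at most $1/Q$ (Carter and Wegman, 1979).
- For each $\lambda>0$ there is a degree $d_\lambda$ such that every finite set carries a $d_\lambda$-regular multigraph with $\|G-J\|_{\rm op}\le\lambda$. Here $G$ is the normalized adjacency matrix and $J$ is the averaging matrix (Arora and Barak, 2009, Chapter 21).

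*Proof.* Rescale so that $r^2=1+\gamma$, and keep the symbol $\Lambda$ for the rescaled bound. Thus $\tilde{\mathbb E}D\le1$. Choose $t\in(0,1/2]$ with $(1+t)^{11}/(1-t)\le1+\gamma$. Set $\theta=t^2/8$ and $s=\lceil24/(t^2\theta)\rceil$.

Write $\phi\preceq\phi'$ if $\phi'-\phi$ is a sum of squares of polynomials in elements of $\mathcal B$. Every polynomial squared below has degree at most 8, so $\tilde{\mathbb E}$ respects these inequalities.

**Step 1: Sketches.** Let $S_u\in\{\pm s^{-1/2}\}^{s\times n}$ range over a polynomial-size family with 4-wise independent entries. Put $z=y-x$ and $D_u=\|S_uz\|^2$. Then

$$\mathbb E_uD_u=D,\qquad\mathbb E_u(D_u-D)^2=\frac2s\Big(D^2-\sum_iz_i^4\Big)\preceq\frac2sD^2.\tag{4}$$

Round $S_uy$ to a point $\hat S_u(y)$ of the grid $(t/\sqrt s)\mathbb Z^s$. The error $\xi_u(y)$ has norm at most $t$, and the set $\Gamma$ of grid points that occur has polynomial size.

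Put into $\mathcal B_r$ the affine functions, $\sqrt{\Lambda^2-\|y\|^2}$, the functions $\sqrt{t^2-\|\xi_u\|^2}$, and all functions of each $\hat S_u(y)$. Every pointwise inequality between functions of a single $\hat S_u(y)$ then holds with $\preceq$.

Let $\hat D_u=\|\hat S_u(y)-S_ux\|^2$. The inequality $\|v+v'\|^2\preceq(1+t)\|v\|^2+(1+1/t)\|v'\|^2$ gives

$$\hat D_u\preceq(1+t)(D_u+t),\qquad D_u\preceq(1+t)(\hat D_u+t).\tag{5}$$

**Step 2: One test.** Let $\chi_u$ be the indicator of $\hat D_u\le(1+t)^3$, and let $b=\mathbb E_u\chi_u$. We have $(1+t)^3(1-\chi_u)\preceq\hat D_u$. By (4) and (5), $\tilde{\mathbb E}\,\mathbb E_u\hat D_u\le(1+t)^2$. Hence

$$\tilde{\mathbb E}b\ge t/2.\tag{6}$$

Equation (5) also gives $\chi_uD_u\preceq(1+t)^5\chi_u$. Multiplying by $(1+t)^5+D_u$ gives $\chi_uD_u^2\preceq(1+t)^{10}\chi_u$. Now multiply the inequality $D^2\preceq(1+t)D_u^2+(2/t)(D-D_u)^2$ by $\chi_u$ and average. By (4),

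$$bD^2\preceq(1+t)^{11}b+\frac4{ts}D^2.\tag{7}$$

**Step 3: Hashed tests along walks.** The test $\chi_u$ accepts at most $K=O_\gamma(1)$ points of $\Gamma$. Choose constants $Q$ and $\lambda$ with $3(K/Q+2\lambda^2)\le\theta/2$.

For a hash function $h:\Gamma\to[Q]$, let $\pi_{u,h}$ be the indicator that $h(\hat S_u(y))$ equals the hash of some accepted point. Pointwise, $\chi_u\le\mathbb E_h\pi_{u,h}\le\chi_u+K/Q$. Hence $\bar\pi=\mathbb E_{u,h}\pi_{u,h}$ satisfies

$$b\preceq\bar\pi\preceq b+K/Q.\tag{8}$$

Take an expander $G=J+E$ with $\|E\|_{\rm op}\le\lambda$ on the set $U$ of pairs $(u,h)$. Use the normalized inner product on $\mathbb R^U$, and define

$$\Pi=\operatorname{diag}(\pi_{u,h}),\qquad v_j=(G\Pi G)^j\mathbf 1,\qquad q_j=\|v_j\|^2.$$

Let $k$ be the least power of two with $\theta(2^k-2)/6\ge16\Lambda^4/\eta$. Each entry of $v_j$ is an average, over walks of length $2j$, of functions of $j$ hash values $h(\hat S_u(y))$. Add to $\mathcal B_r$ all functions of each such tuple of hash values, for $j\le k$.

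This adds at most $\sum_{j\le k}|U|(d_\lambda^2Q)^j$ dimensions, which is polynomial. The definition of $\mathcal B_r$ is now complete, and it does not involve $x$.

**Step 4: The expander estimate.** We have $G\Pi G=\bar\pi J+J\Pi E+E\Pi G$. We use the following sum-of-squares inequalities:

- $\|w_1+w_2+w_3\|^2\preceq3\sum_i\|w_i\|^2$;
- $\|Mw\|^2\preceq\|M\|_{\rm op}^2\|w\|^2$ for a constant matrix $M$;
- $\|\Pi w\|^2\preceq\|w\|^2$, since the difference is $\|(I-\Pi)w\|^2$;
- $\bar\pi^2\preceq\bar\pi$, since $\bar\pi$ and $1-\bar\pi$ are both sums of squares.

Together with (8), they give

$$q_{j+1}\preceq3(\bar\pi^2+2\lambda^2)q_j\preceq(3b+\theta/2)q_j\qquad(j<k).$$

The degrees do not grow with $j$, because the entries of every $v_j$ lie in $\mathcal B_r$. Put $e=\sum_{j=0}^k\theta^{-j}q_j$. Summing gives $\theta(e-1)\preceq(3b+\theta/2)e$, that is,

$$e\preceq2+(6/\theta)\,be.\tag{9}$$

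**Step 5: The weight $be$ has large mass.** Cauchy–Schwarz gives $(\tilde{\mathbb E}\langle\mathbf 1,v_j\rangle)^2\le\tilde{\mathbb E}q_j$. Also $\langle\mathbf 1,v_1\rangle=\bar\pi$ and $\langle\mathbf 1,v_{2j}\rangle=q_j$. Repeated doubling, with (6) and (8), yields

$$\tilde{\mathbb E}q_k\ge(t/2)^{2k}=(2\theta)^k.$$

Thus $\tilde{\mathbb E}e\ge2^k$. By (9),

$$Z:=\tilde{\mathbb E}[be]\ge\theta(2^k-2)/6\ge16\Lambda^4/\eta.$$

**Step 6: Reweighting.** Multiply (7) by $e$, and bound $eD^2$ using (9). The choice of $s$ gives

$$(1-t)\,beD^2\preceq(1+t)^{11}be+D^2.$$

We have $D\preceq2\|x\|^2+2\|y\|^2\preceq4\Lambda^2$, so $D^2\preceq16\Lambda^4$. Using $2D\preceq D^2+1$, we obtain

$$beD\preceq(1+\gamma)\,be+16\Lambda^4.$$

Define $\tilde{\mathbb E}'\phi=\tilde{\mathbb E}[be\,\phi]/Z$. This is a $\mathcal B^2$-pseudo-expectation, because $be$ is a sum of squares from $\mathcal B^2$. Multiply the last inequality by $\psi=\psi^2$, apply $\tilde{\mathbb E}$, and divide by $Z$. Since $\tilde{\mathbb E}\psi\le1$, we get $\tilde{\mathbb E}'[\psi D]\le(1+\gamma)\tilde{\mathbb E}'\psi+\eta$, which implies the claim. □

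## D PROOF OF THEOREM 4.4

*Proof.* We first treat finite $\mathcal X$, with additive error $3\varepsilon/4$. If $f$ is constant on $\mathcal X$, a large bias on one logit suffices. So assume that it is not.

**Step 1: Stability of the hulls.** *If $(a,h)\in H_j$ and $a'\in I_j$, then some $(a',h')\in H_j$ has $|h'-h|\le\Lambda\|a'-a\|_1$.*

Write $(a,h)$ as a mean of points on the graph of $\sigma_j$. Move all their first coordinates the same fraction of the way toward the appropriate endpoint of the box, until their mean is $a'_1$. The mean displacement is $|a'_1-a_1|$. Do the same for the second coordinate, and use the Lipschitz bound on $\sigma_j$.

**Step 2: The features.** Set

$$\tau=\frac{\varepsilon}{4C\Lambda(22\Lambda^2)^L},\qquad\eta_\ell=(22\Lambda^2)^\ell\,\tau.$$

Let $\hat a_j(y)$ be $a_j(y)$ rounded to $\tau\mathbb Z^2$. It takes at most $(\Lambda^{O(L)}/\tau)^2$ values on $\mathcal X$. Let $\mathcal B$ be the span of:

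- the spaces $\mathcal B_r$ of Theorem 4.3 with $\eta=\tau^2/(4\Lambda^2)$, for all positive multiples $r\le2\Lambda$ of $\varepsilon$;
- all functions of each $\hat a_j$;
- the square roots of the nonnegative functions $\tau\pm(a_{ji}-\hat a_{ji})$ and $2\Lambda\tau\pm(h_j-\sigma_j(\hat a_j))$;
- the indicators $1_{f=c'}$ and the square roots of $1_{f=c'}(F_{c'}-F_c)$.

Then $\mathcal F=\mathcal B^8$ has dimension $(W\Lambda^L/\varepsilon)^{O_\gamma(1)}$. Define $g$ by (1).

Suppose that $(x,r)$ is certified for one of these values of $r$. We claim that $g(x)^2\ge r^2/(1+\gamma)$. If not, Theorem 4.3 gives a $\mathcal B^2$-pseudo-expectation $\tilde{\mathbb E}'$ on $\{f\ne f(x)\}$ with

$$\tilde{\mathbb E}'[\psi D]\le r^2\,\tilde{\mathbb E}'\psi+\tau^2\qquad\text{for every indicator }\psi\in\mathcal B.\tag{10}$$

**Step 3: Conditional means are nearly feasible.** Let $h^{\le\ell}(y)$ list the values in layers $0,\dots,\ell$. We prove the following by induction on $\ell$.

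*For every indicator $\psi\in\mathcal B$, with $\mu=\tilde{\mathbb E}'\psi\in[0,1]$, there is $h^*\in\mathcal R_\ell$ such that*

$$\big\|\tilde{\mathbb E}'[\psi h^{\le\ell}]-\mu h^*\big\|_\infty\le\eta_\ell.\tag{11}$$

For $\ell=0$, Cauchy–Schwarz and (10) give

$$\|\tilde{\mathbb E}'[\psi(y-x)]\|^2\le\mu\,\tilde{\mathbb E}'[\psi D]\le(\mu r+\tau)^2,$$

which proves (11).

For the induction step, put $\delta=\eta_{\ell-1}\ge\tau$. Fix a gate of layer $\ell$ and drop its index. Let $[l_i,u_i]$ be side $i$ of its box $I$. Every point of $\mathcal R_{\ell-1}$ satisfies $a_i\le u_i$. Applying the induction hypothesis to the indicator of $\hat a_i>u_i$ therefore gives

$$\tilde{\mathbb E}'(\hat a_i-u_i)_+\le\Lambda\delta+\tau\le2\Lambda\delta.$$

The same bound holds at the lower endpoint. If $\check a$ denotes $\hat a$ clipped to $I$, it follows that $\tilde{\mathbb E}'|\hat a_i-\check a_i|\le4\Lambda\delta$.

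Now let $\psi$ be any indicator in $\mathcal B$. The weights $\tilde{\mathbb E}'[\psi1_{\hat a=\alpha}]$ are nonnegative, sum to $\mu$, and are at most $\tilde{\mathbb E}'[1_{\hat a=\alpha}]$. Hence

$$\tilde{\mathbb E}'[\psi\,(\check a,\sigma(\check a))]=\mu\,(a^\circ,h^\circ)\qquad\text{for some }(a^\circ,h^\circ)\in H.$$

The square roots in $\mathcal B$ control the rounding errors, so

$$|\tilde{\mathbb E}'[\psi a_i]-\mu a_i^\circ|\le4\Lambda\delta+\tau\le5\Lambda\delta,\qquad
|\tilde{\mathbb E}'[\psi h]-\mu h^\circ|\le8\Lambda^2\delta+2\Lambda\tau\le10\Lambda^2\delta.$$

Take $h^*\in\mathcal R_{\ell-1}$ from the induction hypothesis for $\psi$. Then $a(h^*)\in I$ and $\mu\|a(h^*)-a^\circ\|_1\le12\Lambda\delta$. Step 1 extends $h^*$ by a feasible value for this gate, with error at most $10\Lambda^2\delta+12\Lambda^2\delta=\eta_\ell$ in (11). Doing this for every gate of the layer completes the induction.

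**Step 4: The contradiction.** Put $c=f(x)$. Some $c'\ne c$ has $\mu=\tilde{\mathbb E}'1_{f=c'}\ge1/C$. By the last item in the definition of $\mathcal B$, then (11) and the certificate,

$$0\ \ge\ \tilde{\mathbb E}'\big[1_{f=c'}(F_c-F_{c'})\big]\ \ge\ \mu\varepsilon-2\Lambda\eta_L\ \ge\ \frac{\varepsilon}{2C}.$$

This is impossible, which proves the claim of Step 2.

**Step 5: Conclusion.** The claim gives $g(x)\ge(1-\gamma)(r_{\rm BP}(x)-\varepsilon)$ for every $x$. Theorem 4.2 with accuracy $\varepsilon/4$ then proves the finite case, with additive error $3\varepsilon/4$.

For general $\mathcal X$, both $\mathcal X$ and $r_{\rm BP}$ are bounded. We can thus choose a finite subset in which every $x\in\mathcal X$ has a representative $x'$ with

$$f(x')=f(x),\qquad\|x-x'\|\le\varepsilon/8,\qquad|r_{\rm BP}(x)-r_{\rm BP}(x')|\le\varepsilon/4.$$

Apply the finite case to this subset. Since $\operatorname{rad}_T(\cdot,c)$ is 1-Lipschitz, the further loss is at most $\varepsilon/4$. □

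## E PROOF OF THEOREM 5.1

*Proof.* **Step 1: The Lipschitz model.** Sorting $(a,-a)/\sqrt2$ and rotating back computes $|a|$. Apply this to both coordinates of each token, and pool. The logits are $(\sqrt N,0)$ on the first class and $(0,\sqrt N)$ on the second. The certified radius is therefore $\sqrt{N/2}$.

**Step 2: A certificate covers a polyhedron.** Suppose $(x,r)$ is certified with tolerance $\varepsilon$. Define $\mathcal Q_\ell$ in the same way as $\mathcal R_\ell$, with the same hulls $H_j$ but with the input unconstrained.

For each side of a box $I_j$ in layer $\ell$, consider the inputs of those points of $\mathcal Q_{\ell-1}$ whose argument $a_j$ violates that side. Consider also the inputs of the points of $\mathcal Q_L$ whose margin for $f(x)$ is below $\varepsilon$.

These are at most $4W+1$ convex sets, each disjoint from $B(x,r)$. Each therefore lies in a half-space $\{y:\langle\nu,y-x\rangle\ge r\}$ with $\|\nu\|=1$. Let $P_x$ be the complement of the union of these half-spaces.

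For $y\in P_x$, induction shows that the true values $h^{\le\ell}(y)$ lie in $\mathcal Q_\ell$. The margin at $y$ is then at least $\varepsilon$. Thus $f=f(x)$ on $P_x$.

**Step 3: The polyhedra overlap.** Draw $x$ and $y$ independently and uniformly from the two classes. Let $p_1$ and $p_2$ be the probabilities that they are correctly classified and certified at radius $r$. Put $\delta=(4W+1)e^{-r^2/2}$.

For a unit vector $\nu$, Hoeffding's inequality gives $\Pr_y[\langle\nu,y\rangle\ge r]\le e^{-r^2/2}$. Hence $\Pr_y[x+y\notin P_x]\le\delta$ for every certified $x$. The same holds with $x$ and $y$ exchanged.

If both sentences are correctly classified and certified, then $x+y$ cannot lie in both $P_x$ and $P_y$. Therefore $p_1p_2\le(p_1+p_2)\delta$, and so $\min(p_1,p_2)\le2\delta$. The certified accuracy $(p_1+p_2)/2$ is at most $\tfrac12+\delta$. □
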